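# MINIMAX ESTIMATION OF DENSITIES OF FUNCTIONS OF TWO OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: U-statistics, quadratic functionals, minimax duality, interpoint distances, spatial statistics.

## ABSTRACT

The density of a function of two observations, such as their distance or their sum, can sometimes be estimated at a point at the parametric rate. Known sufficient conditions do not say when this rate is possible, what the best rate is otherwise, or how the kernel should be chosen.

We answer these questions, up to constant factors, over classes of bounded densities and over a range of Sobolev classes of bounded densities. For every function of two observations whose density at the point is defined throughout the class, a suitable U-statistic of order two attains the minimax risk. The same holds for every bounded quadratic functional. The risk is given by a convex variational formula, with constants that depend on neither the functional nor the sample size. As an application, we find the minimax rate for the interpoint distance density in an arbitrary planar norm, over bounded densities on a square, at distances short enough to occur in every direction. The parametric rate is attainable if and only if the radius of curvature of the unit circle of the norm is integrable with respect to arc length. For some norms it is attainable although every ordinary kernel estimate misses it.

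# 1. INTRODUCTION AND BACKGROUND

## 1.1 Introduction

Let $X_1,\dots,X_n$ be a random sample with density $f$, let $g$ be a symmetric real function, and let $h$ be the density of $g(X_1,X_2)$. Frees (1993, 1994) introduced the estimate

$$h_n(t)=\binom n2^{-1}\sum_{i<j}\frac1b\,w\Big(\frac{t-g(X_i,X_j)}b\Big),\tag{1.1}$$

together with its analogue for functions of $m$ observations. He proved convergence at the rate $n^{-1/2}$ under three main conditions: $nb\to\infty$, the bias is of order $n^{-1/2}$, and the conditional density $h_1(X_1,t)$ exists with more than two moments. He argued by an example that the existence of $h_1$ cannot be dispensed with, and he left open the choice of kernel and bandwidth.

Behind both issues is one question: for a given $g$, how well can $h(t)$ be estimated, and by what? We answer it for $m=2$, the case of interpoint distances in spatial statistics and of the scale parameter in rank regression.

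## 1.2 Background on Minimax Estimation

Schick and Wefelmeyer (2004) and Giné and Mason (2007), among others, extended the limit theory of such estimates under sufficient conditions. Questions of optimality belong to the theory of functional estimation, because $h(t)$ is quadratic in $f$.

For *linear* functionals on convex classes there is a general theory. Affine estimates are minimax up to constants, and a convex program gives the risk; see Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Polyanskiy and Wu (2019) extended this duality to separable functionals.

For *quadratic* functionals, optimality has been established under special structure. Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996) treated $\int f^2$ and related integral functionals. Robins et al. (2009) developed lower bounds of the same kind for semiparametric models. In the Gaussian sequence model, Donoho and Nussbaum (1990) and Fan (1991) treated diagonal forms over sets symmetric in each coordinate. Cai and Low (2005) showed that quadratic estimates can fail to be optimal over other convex sets.

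The usual lower bounds perturb many cells or coordinates independently, and so require a decomposition adapted to both the functional and the class. For a general $g$, the form is indefinite and no such decomposition is available. We know of no earlier result that determines the minimax risk for an arbitrary quadratic functional of a density.

## 1.3 Functions of Two Observations

Consider the U-statistics of Hoeffding (1948),

$$U_n(k)=\binom n2^{-1}\sum_{i<j}k(X_i,X_j),\tag{1.2}$$

where $k$ may depend on $n$ and need not be a function of $g$. Our main result is that, over the classes of Section 3, no estimator improves on the best of these by more than a constant factor.

The difficulty is the lower bound. Convex duality produces an obstruction to good U-statistics, but this obstruction involves only second moments. We turn it into two Gaussian priors that no procedure can reliably tell apart, and apply a sine function to keep the densities bounded. The resulting errors are a small multiple of the optimal risk and can be absorbed. Bounded functions of Gaussian variables and the absorption step are ideas from proofs of Grothendieck's inequality; see Krivine (1979) and Diestel, Jarchow and Tonge (1995, Chapter 1).

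Section 2 describes consequences in three examples. Section 3 states the results and Section 4 discusses their limits. Proofs are in the appendices.

# 2. MOTIVATING EXAMPLES

In Sections 2.1 and 2.2, $f$ is any density on the unit square bounded by a fixed $M>1$, and $0<t<1$. Rates refer to the largest root mean square error over this class.

## 2.1 Euclidean Distances

Frees estimated the density of distances between redwood seedlings. For such data one may be unwilling to assume that $f$ is smooth. No smoothness is needed: the minimax rate is $n^{-1/2}$. The optimal kernel constructed below has the form (1.1) with $b$ of order $1/n$, just outside the range $nb\to\infty$. The curvature of the circle supplies the regularity, as in the work of Mattila and Sjölin (1999) on distance measures.

## 2.2 Other Distances Between Population Centroids

Travel distances are often modeled by $\ell_p$ norms (Love and Morris, 1972). Theorem 3 gives the following rates.

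| Norm | Minimax rate for $h(t)$ |
|---|---|
| $1<p<3$ | $n^{-1/2}$ |
| $p=3$ | $n^{-1/2}(\log n)^{1/4}$ |
| $3<p<\infty$ | $n^{-2/(p+1)}$ |
| $p=1$ or $p=\infty$ | no uniformly consistent estimator |

In every row $h_1$ is bounded, so its integrability does not decide the rate. For $2<p<\infty$, every estimate (1.1) with nonrandom bandwidth and square integrable $w$ has risk at least of order $n^{-2/(p+2)}$. The optimal kernel instead uses a window whose width varies with the direction of $X_i-X_j$.

## 2.3 Scale Parameter in Rank Regression

For univariate data and $g(x,y)=|x-y|$, we have $h(0+)/2=\int f^2$. Over bounded densities on $[0,1]$ with Sobolev smoothness $0<s<1/2$, Theorem 2 gives $n^{-1/2}+n^{-4s/(4s+1)}$. This is the rate of Bickel and Ritov (1988), here obtained as one value of a general formula.

# 3. PROPERTIES OF THE OPTIMAL ESTIMATE

Densities are taken with respect to a probability measure $\mu$ on an arbitrary space. Write $\mu(u)=\int u\,d\mu$, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$. Regularity is measured in a real Banach space $\mathcal B\subset L^\infty(\mu)$ with norm $\|\cdot\|$.

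*Assumption* B1. We have $\|1\|=1$, $\|u\|_\infty\le\|u\|$ and $\|uv\|\le\|u\|\|v\|$. Further, there is $\kappa<\infty$ such that

$$E\Big\|\sin\Big(\sum_j\gamma_ju_j\Big)\Big\|^4\le\kappa^4$$

for every finite family with $\sum\|u_j\|^2\le2$, where the $\gamma_j$ are independent standard normal variables.

*Assumption* B2. The class $\mathcal F$ consists of densities with $\|f\|\le M$. For some $0<a\le1$, it contains every density with $\|f-1\|\le a$.

*Remarks on the Assumptions:* Appendix A verifies B1 for the following spaces.

(i) $L^\infty(\mu)$, with $\kappa=1$. This covers all densities bounded by $M>1$.

(ii) The space normed by $\|u\|_\infty+(\iint|u(x)-u(y)|^pJ(x,y)\,d\mu\,d\mu)^{1/p}$, where $2\le p<\infty$ and $J\ge0$ is any measurable function. Here $\kappa$ depends only on $p$. On $[0,1]^d$, the choice $J=|x-y|^{-d-sp}$ gives $W^{s,p}\cap L^\infty$ for $0<s<1$.

(iii) $W^{s,p}\cap L^\infty$ on $[0,1]^d$, for integer $s\ge1$ and $2\le p<\infty$, under an equivalent norm.

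For a bilinear form $D$, let $\|D\|_*=\sup\{|D(u,v)|:\|u\|,\|v\|\le1\}$. A *bounded quadratic functional* is a map $\theta(f)=Q(f,f)$, where $Q$ is symmetric and bilinear and $\|Q\|_*<\infty$. Our estimand is of this kind whenever it is defined.

**Lemma.** Assume B1 and B2. Let $g$ be symmetric and measurable, and suppose that the distribution function of $g(X_1,X_2)$ has a finite derivative $h(t)$ at $t$ for each $f\in\mathcal F$. Then $f\mapsto h(t)$ is a bounded quadratic functional.

Identify $k\in L^2(\mu\otimes\mu)$ with the form $\iint k(x,y)u(x)v(y)\,d\mu\,d\mu$, and put $(ku)(x)=\int k(x,y)u(y)\,d\mu(y)$. Let $\theta_0=Q(1,1)$, also regarded as a constant kernel. Define

$$\rho_n=\inf_k\Big\{\|Q-\theta_0-k\|_*+\frac1{\sqrt n}\sup_{\|u\|\le1}\|ku\|_2+\frac1n\|k\|_2\Big\},\tag{3.1}$$

where $k$ ranges over symmetric square integrable kernels. The three terms correspond to the bias and to the two components of the variance of a U-statistic. Let

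$$R_n=\inf_T\sup_{f\in\mathcal F}\big(E_f(T-\theta(f))^2\big)^{1/2}$$

be the minimax risk over all estimators. Let $R_n^U$ be the same infimum restricted to the statistics (1.2).

**Theorem 1.** Assume B1 and B2. There is $c>0$, depending only on $\kappa$ and $a$, such that for every bounded quadratic functional and every $n\ge2$,

$$c\rho_n\le R_n\le R_n^U\le2M^2\rho_n.\tag{3.2}$$

Moreover, every estimator $T$, randomized or not, satisfies

$$\sup_{f\in\mathcal F}P_f\big(|T-\theta(f)|\ge c\rho_n\big)\ge c.\tag{3.3}$$

*Remarks on the Selection of the Kernel and Bandwidth:* If $k$ minimizes (3.1) within a constant factor, then $U_n(\theta_0+k)$ is minimax within a constant factor. Selection is therefore a convex problem, provided that the search is over functions of $(x,y)$. Theorem 3(c) shows that functions of $g(x,y)$ are not enough.

**Corollary.** Under the assumptions of Theorem 1:

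(a) $R_n\to0$ if and only if $Q$ is a limit in $\|\cdot\|_*$ of square integrable kernels.

(b) $R_n=O(n^{-1/2})$ if and only if there is $K<\infty$ such that, for each $0<\varepsilon<1$, some symmetric kernel satisfies

$$\|Q-k\|_*\le K\varepsilon,\qquad\sup_{\|u\|\le1}\|ku\|_2\le K,\qquad\|k\|_2\le K/\varepsilon.$$

In that case, for each $f\in\mathcal F$ there is $h_1\in L^2(\mu)$ with $Q(f,v)=\mu(h_1v)$ for all $v\in\mathcal B$.

The last assertion is a general form of Frees's remark on the necessity of $h_1$. The bound on $\|k\|_2$ is what must be added to obtain a sufficient condition.

*Illustration of the Theorem - Functions of Differences:* Let $\mu$ be Lebesgue measure on $[0,1]^d$, and extend functions by zero. Let $\sigma$ be a nonzero finite positive symmetric measure with compact support in $(-1,1)^d$. Put

$$Q(u,v)=\iint u(x)v(x-z)\,dx\,\sigma(dz).\tag{3.4}$$

When $g(x,y)$ is a norm of $x-y$ whose sphere of radius $t>0$ lies in $(-1,1)^d$, polar coordinates give $h(t)=Q(f,f)$ with $\sigma$ supported on that sphere. When $\sigma$ is the unit mass at zero, $Q(f,f)=\int f^2$. Write $\hat\sigma$ for the Fourier transform and $\langle\xi\rangle=1+|\xi|$. The symbols $\asymp$ and $\lesssim$ allow constants independent of $n$.

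**Theorem 2.** Let $\mathcal B=W^{s,2}\cap L^\infty$ with $0<s<1/2$, or let $\mathcal B=L^\infty$ and $s=0$. Assume B2. For the functional (3.4),

$$R_n\asymp n^{-1/2}+\inf_{\varepsilon>0}\Big\{\varepsilon+\frac1n\Big(\int_{\mathbb R^d}\big(|\hat\sigma(\xi)|-\varepsilon\langle\xi\rangle^{2s}\big)_+^2\,d\xi\Big)^{1/2}\Big\}.\tag{3.5}$$

For a Euclidean sphere, $|\hat\sigma(\xi)|\lesssim\langle\xi\rangle^{-(d-1)/2}$. Taking $s=0$ and $\varepsilon=n^{-1/2}$ gives $R_n\asymp n^{-1/2}$ for every $d\ge2$.

*Example - Arbitrary Norms in the Plane:* Let $\Gamma\subset(-1,1)^2$ be the circle of radius $t>0$ of a planar norm. Let $z(r)$ be its periodic counterclockwise parametrization by arc length, and let $\vartheta(r)$ be the nondecreasing angle of the tangent. The curvature $\vartheta'$ exists almost everywhere. With $1/0=\infty$, define

$$\Psi(\varepsilon)=\int_0^{|\Gamma|}\frac{dr}{\vartheta(r+\varepsilon)-\vartheta(r)},\qquad\varepsilon_n=\inf\{\varepsilon>0:\Psi(\varepsilon)\le n^2\varepsilon^3\}.$$

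**Theorem 3.** Let $\mathcal F$ be the class of densities on the unit square bounded by $M>1$. Let $\theta(f)=h(t)$ be the interpoint distance density for the norm above.

(a) $R_n\asymp\varepsilon_n$.

(b) $R_n\to0$ if and only if the norm is strictly convex. Further, $R_n=O(n^{-1/2})$ if and only if $\int_0^{|\Gamma|}dr/\vartheta'(r)<\infty$.

(c) For the $\ell_p$ norm with $2<p<\infty$, every U-statistic whose kernel is a nonrandom square integrable function of the distance has maximal risk $\gtrsim n^{-2/(p+2)}$ for large $n$.

For a strictly convex norm, an optimal kernel is $k(x-y)$, where $k$ is a weighted density of the midpoints of chords of $\Gamma$ with length of order $\varepsilon_n$.

# 4. SUMMARY AND CONCLUDING REMARKS

Under B1 and B2, the pointwise minimax risk for a function of two observations is determined by (3.1), and U-statistics attain it up to a constant. We have not found sharp constants or procedures that adapt to an unknown class. Hölder balls are not among the classes for which B1 is verified.

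The restriction to $m=2$ cannot be removed from Theorem 1. Let $\mu$ be uniform on $\{-1,1\}^N$, with $2^N\asymp n^4$, and let $f\le2$. The density of the coordinatewise product $X_1X_2X_3$ at the identity is $\theta(f)=\sum_\chi\mu(f\chi)^3$, summed over characters. Choose $\tilde f$ in the class whose coefficients are uniformly closest to the empirical ones. By Hoeffding's inequality and Parseval's identity, $\theta(\tilde f)$ has risk $O((N/n)^{1/2})$.

On the other hand, $\theta(1+x\chi)=1+x^3$ for $\chi\ne1$ and $|x|\le1$. A U-statistic of order three with uniformly small bias must therefore have a coefficient near one on every such $\chi\otimes\chi\otimes\chi$. Its variance at $f=1$ is then at least of order $2^N/n^3\to\infty$. A general theory for larger $m$ will require other estimators.

# REFERENCES

Bickel, P. J. and Ritov, Y. (1988), "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A* 50, 381-393.

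Birgé, L. and Massart, P. (1995), "Estimation of integral functionals of a density," *Annals of Statistics* 23, 11-29.

Cai, T. T. and Low, M. G. (2005), "Nonquadratic estimators of a quadratic functional," *Annals of Statistics* 33, 2930-2956.

Diestel, J., Jarchow, H. and Tonge, A. (1995), *Absolutely Summing Operators*, Cambridge University Press.

Donoho, D. L. and Liu, R. C. (1991), "Geometrizing rates of convergence, II and III," *Annals of Statistics* 19, 633-701.

Donoho, D. L. and Nussbaum, M. (1990), "Minimax quadratic estimation of a quadratic functional," *Journal of Complexity* 6, 290-323.

Fan, J. (1991), "On the estimation of quadratic functionals," *Annals of Statistics* 19, 1273-1294.

Frees, E. W. (1993, 1994), "Estimating densities of functions of observations," *Actuarial Research Clearing House* 1993, Vol. 1; *Journal of the American Statistical Association* 89, 517-525.

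Giné, E. and Mason, D. M. (2007), "On local U-statistic processes and the estimation of densities of functions of several sample variables," *Annals of Statistics* 35, 1105-1145.

Hoeffding, W. (1948), "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics* 19, 293-325.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

Juditsky, A. and Nemirovski, A. (2009), "Nonparametric estimation by convex programming," *Annals of Statistics* 37, 2278-2300.

Krivine, J.-L. (1979), "Constantes de Grothendieck et fonctions de type positif sur les sphères," *Advances in Mathematics* 31, 16-30.

Laurent, B. (1996), "Efficient estimation of integral functionals of a density," *Annals of Statistics* 24, 659-681.

Love, R. F. and Morris, J. G. (1972), "Modelling inter-city road distances by mathematical functions," *Operational Research Quarterly* 23, 61-71.

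Polyanskiy, Y. and Wu, Y. (2019), "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009), "Semiparametric minimax rates," *Electronic Journal of Statistics* 3, 1305-1321.

# APPENDIX A. PROOFS OF THE GENERAL PROPERTIES

Write $\bar u=u-\mu(u)$, so that $\|\bar u\|\le2\|u\|$. For a symmetric bilinear form $D$, we use the identity

$$8\delta^2D(u,v)=\sum_{\iota,\iota'=\pm1}\iota\iota'\,D\big(1+\delta(\iota u+\iota'v),\,1+\delta(\iota u+\iota'v)\big).\tag{A.1}$$

VERIFICATION OF B1: Case (i) is immediate. For $2\le p<\infty$ and $q<\infty$, Minkowski's inequality and the formula for Gaussian moments give

$$\Big(E\Big\|\sum\gamma_jF_j\Big\|_{L^p}^q\Big)^{1/q}\le K_{p,q}\Big(\sum\|F_j\|_{L^p}^2\Big)^{1/2}.\tag{A.2}$$

In case (ii), the product rule for differences gives submultiplicativity. Since the sine is Lipschitz, the moment bound follows from (A.2) with $F_j=u_j(x)-u_j(y)$.

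In case (iii), the Gagliardo-Nirenberg inequality bounds the $L^{ps/j}$ norm of a derivative of order $1\le j\le s$ by the norm in $W^{s,p}\cap L^\infty$. The space is thus an algebra. The operator norm of multiplication by $u$ is an equivalent norm with the first three properties in B1. With $G=\sum\gamma_ju_j$, a derivative of $\sin G$ of order at most $s$ is bounded by a sum of products of derivatives of $G$, of total order at most $s$. Hölder's inequality and (A.2) give the moment bound. ■

PROOF OF LEMMA: Let $\|u\|,\|v\|\le1$ and $\delta=a/8$. Each function on the right of (A.1) is a member of $\mathcal F$ multiplied by a number in $[3/4,5/4]$. In particular,

$$\|D\|_*\le50a^{-2}\sup_{f\in\mathcal F}|D(f,f)|.\tag{A.3}$$

Let $Q_b$ be the form with kernel $(2b)^{-1}I(t-b<g\le t+b)$. As $b\to0$, we have $Q_b(f,f)\to h(t)$ on $\mathcal F$. By (A.1), $Q_b(u,v)$ converges for all $u,v\in\mathcal B$. The limit is bounded by the Banach-Steinhaus theorem. ■

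PROOF OF THEOREM 1: The bias of $U_n(\theta_0+k)$ is at most $M^2\|Q-\theta_0-k\|_*$. Its variance is at most

$$\frac4n\int(kf)^2f\,d\mu+\frac2{n(n-1)}\iint k^2f(x)f(y)\,d\mu\,d\mu.$$

This gives the upper bound in (3.2). It remains to prove (3.3), which gives the lower bound after decreasing $c$.

*Step 1. Duality.* Put $\ell(u)=Q(1,\bar u)$ and $A(u,v)=Q(\bar u,\bar v)$. Then

$$(Q-\theta_0)(u,v)=\mu(u)\ell(v)+\ell(u)\mu(v)+A(u,v).$$

Regard $A$ as a linear functional on the algebraic tensor product $\mathcal B\otimes\mathcal B\subset L^2(\mu\otimes\mu)$. On that product, let $\pi(C)$ be the infimum of $\sum\|u_j\|\|v_j\|$ over finite representations $C=\sum u_j\otimes v_j$. On $L^2(\mu\otimes\mu)$, let $N(C)$ be the infimum of

$$n\|C_0\|_2+\sqrt n\sum\|u_j\|\|r_j'\|_2+\sqrt n\sum\|r_j\|_2\|v_j\|$$

over finite representations $C=C_0+\sum u_j\otimes r_j'+\sum r_j\otimes v_j$. Define the finite numbers

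$$\alpha=\sup\{\ell(u):\|u\|\le1,\ \|u\|_2\le n^{-1/2}\},\qquad\beta=\sup\{A(C):\pi(C)<1,\ N(C)<1\}.$$

A linear functional dominated by a sum of two seminorms splits into two functionals, one dominated by each. This is the Hahn-Banach theorem applied to the diagonal of the product space. Apply it to $|\ell(u)|\le\alpha(\|u\|+\sqrt n\|u\|_2)$ and to $|A|\le\beta(\pi+N)$.

We obtain $\lambda\in L^2(\mu)$ with $\|\lambda\|_2\le\alpha\sqrt n$ and $|\ell(u)-\mu(\lambda u)|\le\alpha\|u\|$. We also obtain $A=B+D$, where $B$ is a kernel and

$$\|D\|_*\le\beta,\qquad\|B\|_2\le n\beta,\qquad\|Bu\|_2,\ \|B^Tu\|_2\le\sqrt n\,\beta\|u\|.\tag{A.4}$$

Using $k=\lambda(x)+\lambda(y)+(B+B^T)/2$ in (3.1) gives $\rho_n\le6\alpha+3\beta$. It therefore suffices to prove (3.3) with each of $\alpha$ and $\beta$ in place of $\rho_n$.

For $\alpha$, take an admissible $u$ with $\ell(u)\ge\alpha/2$, and let $f_\pm=1\pm a\bar u/4$. These densities lie in $\mathcal F$, are at least $1/2$, and have chi-square divergence at most $1/(2n)$. By Pinsker's inequality, the laws of the two samples have total variation distance at most $1/2$. Also $\theta(f_+)-\theta(f_-)\ge a\alpha/2$. Under one of them, any estimator errs by at least $a\alpha/4$ with probability at least $1/4$.

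For $\beta$, we may rescale $Q$ so that $\beta=1$. In the rest of the proof, $K$ and the constants in $O(\cdot)$ depend only on $\kappa$.

*Step 2. A bounded decomposition.* Choose $C$ with $\pi(C)<1$, $N(C)<1$ and $A(C)>1/2$. Balancing the norms of the factors, write

$$C(x,y)=\phi_1(x)\cdot\phi_1'(y)=C_0(x,y)+\phi_2(x)\cdot r'(y)+r(x)\cdot\phi_2'(y).$$

Here primes distinguish functions of the second variable. Each of $\phi_1,\phi_1',\phi_2,\phi_2'$ is a finite vector of elements of $\mathcal B$ whose squared norms sum to at most one. Each thus has Euclidean length at most one almost everywhere. Further, $\|C_0\|_2\le1/n$, and $\mu(|r|^2)$ and $\mu(|r'|^2)$ are at most $1/n$.

Let $S=\{x:n\int C_0(x,y)^2\,d\mu(y)+|r(x)|^2>1\}$, and define $S'$ symmetrically. Both have measure at most $2/n$. Put

$$\phi=(\phi_1,\phi_2),\quad\phi'=(\phi_1',\phi_2'),\quad\psi=(\phi_1I_S,\,rI_{S^c}),\quad\psi'=(\phi_1'I_{S'},\,r'I_{S'^c}),$$

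and define $C_*$ by

$$C(x,y)=C_*(x,y)+\phi(x)\cdot\psi'(y)+\psi(x)\cdot\phi'(y).\tag{A.5}$$

Then $|\psi|,|\psi'|\le1$, and $\mu(|\psi|^2),\mu(|\psi'|^2)\le3/n$. On the four sets $S^c\times S'^c$, $S\times S'^c$, $S^c\times S'$ and $S\times S'$, the function $C_*$ equals $C_0$, $-\phi_2\cdot r'$, $-r\cdot\phi_2'$ and $-C$, respectively. Consequently, almost everywhere,

$$|C_*|\le3,\qquad\|C_*\|_2^2\le\frac9{n^2},\qquad\int C_*^2\,d\mu(y)\le\frac3n,\qquad\int C_*^2\,d\mu(x)\le\frac3n.\tag{A.6}$$

*Step 3. A Gaussian experiment.* Let $\gamma$ and $\gamma'$ be standard normal vectors of the same dimensions as $\phi$ and $\phi'$. Under $P_\tau$, for $0\le\tau\le1$, corresponding coordinates in their first blocks have correlation $\tau$. The vectors are jointly normal and all other correlations are zero.

Independently, take independent $X_i,X_i'$ with law $\mu$ and standard normal $Z_i,Z_i'$, for $i\le n$. The *data* consist of the design points $X_i,X_i'$ and

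$$W_i=\gamma\cdot\phi(X_i)+Z_i,\qquad W_i'=\gamma'\cdot\phi'(X_i')+Z_i'.$$

Given the design, $W$ and $W'$ have invertible covariance matrices $\Sigma$ and $\Sigma'$ that do not depend on $\tau$. Their cross-covariance is $\tau\mathbf C$, where $\mathbf C_{ij}=C(X_i,X_j')$. Define

$$\xi=W^T\Sigma^{-1}\mathbf C\,\Sigma'^{-1}W',$$

$$\zeta=\sum_{i,j}C_*(X_i,X_j')Z_iZ_j'+\sum_j\gamma\cdot\psi'(X_j')Z_j'+\sum_iZ_i\,\psi(X_i)\cdot\gamma'.$$

Under $P_0$, the primed and unprimed variables are independent. Given the data, $Z$ has mean $\Sigma^{-1}W$ and $\gamma$ has mean $\sum_i(\Sigma^{-1}W)_i\phi(X_i)$, and likewise with primes. Hence (A.5) gives

$$E_0(\zeta\mid\text{data})=\xi.\tag{A.7}$$

Put

$$H^2=E_0(\zeta^2\mid\text{design})=\sum_{i,j}C_*(X_i,X_j')^2+\sum_j|\psi'(X_j')|^2+\sum_i|\psi(X_i)|^2.$$

In the square of the first sum, separate pairs of terms sharing no index, only $i$, only $j$, or both. By (A.6), its second moment is at most $81+27+27+81$. Each of the other sums has second moment at most $12$. Thus $EH^4\le K$. Given the design, $\zeta$ is a Gaussian polynomial of degree two, so its $L^4$ norm is at most three times its $L^2$ norm (Janson, 1997, Chapter 5). Therefore $E_0\zeta^4\le K$.

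We claim that every possibly randomized statistic $V$ with $E_0V^2,E_\tau V^2\le K$ satisfies

$$E_\tau V-E_0V=\tau E_0(V\zeta)+O(\tau^2).\tag{A.8}$$

Fix the design, and let $m_i$ be the singular values of $\Sigma^{-1/2}\mathbf C\Sigma'^{-1/2}$. By (A.7), $\sum m_i^2=E_0(\xi^2\mid\text{design})\le H^2$. In canonical coordinates, the observations are independent standard normal pairs $(w_i,w_i')$ with correlations $\tau m_i$. When $\tau H\le1/2$, Mehler's formula gives the likelihood ratio

$$L=\prod_i\sum_{j\ge0}(\tau m_i)^je_j(w_i)e_j(w_i'),$$

where the $e_j$ are the orthonormal Hermite polynomials. Its term of order one is $\tau\xi$. By orthogonality,

$$E_0\big((L-1-\tau\xi)^2\mid\text{design}\big)\le\sum_{j\ge2}(\tau H)^{2j}\le2\tau^4H^4.$$

The event $\Omega=\{\tau H>1/2\}$ has probability $O(\tau^4)$ under both laws, and $E_0(\xi^2I_\Omega)\le4\tau^2EH^4$. Apply the Cauchy-Schwarz inequality on $\Omega$ and on its complement. This gives $E_\tau V-E_0V-\tau E_0(V\xi)=O(\tau^2)$, and (A.7) gives (A.8).

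*Step 4. The error of a bilinear estimate.* Define random elements of $\mathcal B$ by

$$u=e^{|\phi|^2/2}\sin(\gamma\cdot\phi),\qquad v=e^{|\phi'|^2/2}\sin(\gamma'\cdot\phi').$$

By B1, $E\|u\|^4$ and $E\|v\|^4$ are at most $(e\kappa)^4$. Let $Y_i=e^{(1+|\phi(X_i)|^2)/2}\sin W_i$, and define $Y_i'$ similarly. These variables are bounded by $5$. Given $\gamma,\gamma'$ and the design, their means are $u(X_i)$ and $v(X_i')$. Put

$$U=n^{-2}\sum_{i,j}B(X_i,X_j')Y_iY_j',\qquad\Delta=A(u,v)-U.$$

Given $\gamma,\gamma'$, the two-sample U-statistic $U$ has mean $B(u,v)$. By (A.4), its variance is at most $25\|u\|^2+25\|v\|^2+625$. Since $|D(u,v)|\le\|u\|\|v\|$, we have

$$E_\tau\Delta^2\le K,\qquad E_\tau\Delta=E_\tau D(u,v).\tag{A.9}$$

The generating function of the monic Hermite polynomials gives, in multi-index notation,

$$u=\sum_{|\nu|\text{ odd}}(-1)^{(|\nu|-1)/2}\,\phi^\nu\,\mathrm{He}_\nu(\gamma)/\nu!.$$

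There are finitely many Gaussian variables and the norm is submultiplicative, so this series converges absolutely in $L^2$ with values in $\mathcal B$. Expand $v$ in the same way. Orthogonality gives

$$E_\tau D(u,v)=\sum_{|\nu|\text{ odd}}\tau^{|\nu|}D\big(\phi_1^\nu,(\phi_1')^\nu\big)/\nu!.$$

The terms of order one sum to $\tau D(C)$. The others have total absolute value at most $\sinh\tau-\tau$. Thus

$$E_\tau\Delta-E_0\Delta=\tau D(C)+O(\tau^3).\tag{A.10}$$

Next, $E_0(A(u,v)\zeta)=0$, because $\zeta$ has mean zero given $\gamma,\gamma'$ and the design. Given the design, the derivative of $Y_i$ with respect to $W_i$ has mean one. Gaussian integration by parts therefore shows that $Y_i\Sigma^{-1}W$ has mean equal to the $i$th unit vector. By (A.7),

$$E_0(\Delta\zeta)=-E_0(U\xi)=-n^{-2}E\sum_{i,j}B(X_i,X_j')\,C(X_i,X_j')=-B(C).\tag{A.11}$$

If $\Delta$ were a statistic, (A.8), (A.10) and (A.11) would force $A(C)=B(C)+D(C)$ to be small. We now show that an accurate estimator of $\theta$ makes $\Delta$ nearly a statistic.

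*Step 5. Simulation.* Suppose that $P_f(|T-\theta(f)|\ge\eta)<\eta$ for every $f\in\mathcal F$. Fix $0<\delta\le1/20$ and signs $\iota,\iota'$. For each $i$, independently, select $X_i$ with probability $1/4+\iota\delta Y_i$ and $X_i'$ with probability $1/4+\iota'\delta Y_i'$. With the remaining probability, select a fresh draw from $\mu$.

Given $\gamma,\gamma'$, this is a random sample from the density $1+\delta(\iota\bar u+\iota'\bar v)$. That density belongs to $\mathcal F$ if $2\delta(\|u\|+\|v\|)\le a$. Apply $T$ to each of the four samples, and combine the results as in (A.1). We obtain a randomized statistic $T^*$ such that, for every $\tau$,

$$P_\tau\big(|T^*-A(u,v)|>\eta/(2\delta^2)\big)\le4\eta+K\delta/a.$$

Given $0<\epsilon<1$, choose $\delta$ and then $\eta$, depending only on $\epsilon,\kappa,a$, so that both $\eta/(2\delta^2)$ and the right side are at most $\epsilon$.

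Let $V$ be the nearest point to $T^*-U$ in $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. Outside an event of probability $\epsilon$, we have $|V|\le|\Delta|+\epsilon$. Hence $E_\tau V^2\le K$, with $K$ independent of $\epsilon$. Chebyshev's inequality and (A.9) give $P_\tau(|V-\Delta|>\epsilon)\le K\epsilon$. By Hölder's inequality,

$$\|V-\Delta\|_{L^{4/3}(P_\tau)}\le K\epsilon^{1/4}.$$

Since $E_0\zeta^4\le K$, we may replace $V$ by $\Delta$ in (A.8) at a cost $O(\epsilon^{1/4})$. Equations (A.10) and (A.11) now give

$$\tfrac12<A(C)=B(C)+D(C)\le K(\tau+\epsilon^{1/4}/\tau).$$

Choosing $\tau$ and then $\epsilon$ small is a contradiction. Thus no such $T$ exists for the resulting $\eta$, which depends only on $\kappa$ and $a$. This proves (3.3) for $\beta$. ■

PROOF OF COROLLARY: Both equivalences follow from (3.1) and (3.2), with $\varepsilon$ of order $n^{-1/2}$ in part (b). For the last assertion, let $h_1$ be a weak limit in $L^2(\mu)$ of the functions $kf$ along a sequence $\varepsilon\to0$. ■

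# APPENDIX B. PROOFS FOR INTERPOINT DISTANCES

By Theorem 1, we may work with $\rho_n$. We begin with two observations about (3.4).

First, take nonnegative bump functions $u,v$ near opposite corners of the cube. Then $Q(u,v)=0$ while $\theta_0>0$, so $Q\ne\theta_0$. From (3.1),

$$\rho_n\ge n^{-1/2}\|Q-\theta_0\|_*\gtrsim n^{-1/2}.\tag{B.1}$$

Second, choose a smooth $\chi\ge0$, supported in the open cube, whose autocorrelation is positive on the support of $\sigma$. Choose $\omega\in C_c^\infty(\mathbb R^d)$ equal to the reciprocal of this autocorrelation on that support. For a real continuous $F\in L^2(\mathbb R^d)$ with $[F]=\int|\hat F(\xi)|\langle\xi\rangle^{2s}d\xi<\infty$, put

$$C_F(x,y)=\chi(x)\chi(y)\,(\omega F)(x-y).$$

We have $[\omega F]\lesssim[F]$, since $\hat\omega$ decreases rapidly. Fourier inversion writes $C_F$ as an integral of products of functions of the form $\chi(x)\cos(\xi\cdot x+\text{constant})$. Each of these has norm $\lesssim\langle\xi\rangle^s$. Integrating $Q$ over the same products gives $\int F\,d\sigma$. Hence every square integrable kernel $k$ satisfies

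$$\Big|\int F\,d\sigma-\iint kC_F\Big|\lesssim[F]\,\|Q-k\|_*.\tag{B.2}$$

Also $\|C_F\|_2\lesssim\|F\|_2$. Apply (B.2) to $\theta_0+k$, and use (B.1) to absorb the term $O(1/n)$ due to $\theta_0$. We obtain

$$\rho_n\gtrsim\Big|\int F\,d\sigma\Big|\qquad\text{whenever }[F]\lesssim1\text{ and }\|F\|_2\lesssim1/n.\tag{B.3}$$

PROOF OF THEOREM 2: The function $\hat\sigma$ is real and even. Put $q_\varepsilon=(|\hat\sigma|-\varepsilon\langle\xi\rangle^{2s})_+$. When $q_\varepsilon\in L^2$, use the kernel $k(x-y)$ with $\hat k=q_\varepsilon\operatorname{sign}\hat\sigma$.

For $s<1/2$, extension by zero is bounded from $W^{s,2}$ of the cube to $W^{s,2}(\mathbb R^d)$. Plancherel's theorem then gives $\|Q-k\|_*\lesssim\varepsilon$, $\|ku\|_2\lesssim\|u\|_2$ and $\|k\|_2\lesssim\|q_\varepsilon\|_2$. Using $k-\theta_0$ in (3.1) proves the upper bound.

For the lower bound, we may assume that the infimum in (3.5) is positive. Let $\varepsilon$ be half of it, so that $\|q_\varepsilon\|_2\ge n\varepsilon$. Restrict $q_\varepsilon$ to a centered ball to obtain $q$ with $n\varepsilon/2\le\|q\|_2<\infty$. Put

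$$\Lambda=\int q|\hat\sigma|=\|q\|_2^2+\varepsilon\int q\langle\xi\rangle^{2s},\qquad\hat F=\varepsilon\Lambda^{-1}q\operatorname{sign}\hat\sigma.$$

Then $[F]\le1$, $\|\hat F\|_2\le2/n$ and $\int\hat F\hat\sigma=\varepsilon$. The result follows from (B.1) and (B.3). ■

PROOF OF THEOREM 3: In polar coordinates, $\sigma$ is the image under $z$ of $m(r)\,dr$, where $m=\det(z,z')/t$. The function $m$ has bounded variation and is bounded above and away from zero.

Arc length and Euclidean distance are comparable on $\Gamma$. Sufficiently short arcs turn through an angle bounded away from $\pi$. Let $\varepsilon_0$ be a small constant depending on $\Gamma$. The numbers $\varepsilon_n$ are bounded. Since $\int(\vartheta(r+\varepsilon)-\vartheta(r))\,dr=2\pi\varepsilon$, the Cauchy-Schwarz inequality gives $\Psi(\varepsilon)\gtrsim1/\varepsilon$. Hence $\varepsilon_n\gtrsim n^{-1/2}$.

*Upper bound in (a).* Let $\varepsilon=2\varepsilon_n$, so that $\Psi(\varepsilon)\le n^2\varepsilon^3$. We may assume $\varepsilon\le\varepsilon_0$, since $R_n$ is bounded. Consider the image of the measure $(2/\varepsilon)m(r)\,dr\,dv$, for $\varepsilon/2\le v\le\varepsilon$, under

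$$(r,v)\mapsto\tfrac12\big(z(r-v)+z(r+v)\big).$$

This Lipschitz map has Jacobian $\frac12\sin(\vartheta(r+v)-\vartheta(r-v))$. The Jacobian is positive almost everywhere, because $\Psi(\varepsilon)<\infty$.

The map is also injective off a null set. Two distinct chords with the same midpoint are the diagonals of a parallelogram, whose vertices lie on an arc of length $O(\varepsilon)$. If the parallelogram is nondegenerate, that arc turns by at least $\pi$, which is impossible. If it is degenerate, the chords lie in $\Gamma$, and this occurs only for a null set of parameters.

By the change of variables formula, the image measure has an even density $k$ with $\|k\|_1\lesssim1$ and

$$\|k\|_2^2\lesssim\varepsilon^{-2}\iint\frac{dr\,dv}{\vartheta(r+v)-\vartheta(r-v)}\lesssim\frac{\Psi(\varepsilon)}\varepsilon\le n^2\varepsilon^2.\tag{B.4}$$

We next show that $\sup|\hat\sigma-\hat k|\lesssim\varepsilon$. Fix $\xi$ and $v$. Put $\varphi(r)=\xi\cdot z(r)$ and $\varphi_v(r)=(\varphi(r-v)+\varphi(r+v))/2$. It suffices to show that

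$$\Big|\int\big(e^{-i\varphi}-e^{-i\varphi_v}\big)m\,dr\Big|\lesssim\varepsilon.$$

We have $\varphi'=|\xi|\cos(\vartheta-\arg\xi)$, with $\vartheta$ monotone. A period therefore splits into a bounded number of intervals on which $\varphi'$ is monotone and one of the following holds: $\varphi'\ge1/\varepsilon$, $\varphi'\le-1/\varepsilon$, or $|\varphi'|\le1/\varepsilon$. Discard points within $\varepsilon$ of their endpoints, at a cost $O(\varepsilon)$.

On what remains of intervals of the first two kinds, $\varphi_v'$ is monotone and obeys the same bound as $\varphi'$. Integration by parts (van der Corput's lemma) bounds each oscillatory integral by $O(\varepsilon)$. On what remains of an interval of the third kind,

$$|\varphi_v(r)-\varphi(r)|\le\tfrac v2\,|\varphi'(r+v)-\varphi'(r-v)|.$$

By monotonicity, the right side has integral at most $(v/2)(2v)(2/\varepsilon)\le2\varepsilon$.

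Plancherel's theorem now gives $\|Q-k\|_*\lesssim\varepsilon$ for the kernel $k(x-y)$. Also $\|ku\|_2\le\|k\|_1\|u\|_2$. With (B.4), this yields $\rho_n\lesssim\varepsilon+n^{-1/2}\lesssim\varepsilon_n$.

*Lower bound in (a).* Let $\varepsilon=\min(\varepsilon_n/2,\varepsilon_0)$, so that $\Psi(\varepsilon)>n^2\varepsilon^3$. Put $\delta(r)=\vartheta(r+\varepsilon)-\vartheta(r)+\eta$, where $0<\eta<1$ is small enough that $\Lambda=\int dr/\delta(r)\ge n^2\varepsilon^3$.

The arc $z([r,r+\varepsilon])$ lies in the rectangle centered at $z(r)$ with half-sides $\varepsilon$ along the tangent and $\varepsilon\delta(r)$ along the normal. Fix a smooth nonnegative function equal to one on $[-1,1]^2$ and supported in $[-2,2]^2$. Let $F_r$ be its affine rescaling to this rectangle. The $L^1$ norm of the Fourier transform is invariant under such rescaling. Thus

$$[F_r]\lesssim1,\qquad\int F_r\,d\sigma\gtrsim\varepsilon,\qquad\|F_r\|_2^2\lesssim\varepsilon^2\delta(r).$$

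The average $F=\Lambda^{-1}\int F_r\,dr/\delta(r)$ retains the first two properties. Any point of the plane lies in the support of $F_r$ only for a set of $r$ of measure $O(\varepsilon)$. By the Cauchy-Schwarz inequality,

$$\|F\|_2^2\lesssim\varepsilon\int\frac{\|F_r\|_2^2}{\Lambda^2\delta(r)^2}\,dr\lesssim\frac{\varepsilon^3}\Lambda\le n^{-2}.$$

Now (B.3) gives $\rho_n\gtrsim\varepsilon\gtrsim\varepsilon_n$.

*Part (b).* If the norm is strictly convex, arcs of a fixed length turn by an amount bounded below. Then $\Psi(\varepsilon)<\infty$ for all $\varepsilon>0$, so $\varepsilon_n\to0$. If $\Gamma$ contains a segment, $\Psi(\varepsilon)=\infty$ for all small $\varepsilon$, so $\varepsilon_n$ is bounded away from zero.

Since $\vartheta(r+\varepsilon)-\vartheta(r)\ge\int_r^{r+\varepsilon}\vartheta'$, the Cauchy-Schwarz inequality gives $\varepsilon\Psi(\varepsilon)\le\int dr/\vartheta'$. If this integral is finite, then $\varepsilon_n=O(n^{-1/2})$. Conversely, if $\varepsilon_n<Kn^{-1/2}$, then $\varepsilon\Psi(\varepsilon)\le K^4$ at $\varepsilon=Kn^{-1/2}$. Fatou's lemma gives $\int dr/\vartheta'\le K^4$.

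For the table in Section 2.2, the curvature is bounded below when $1<p\le2$. When $2<p<\infty$, it is of order $|r|^{p-2}$ at arc distance $|r|$ from the nearest coordinate axis. In that case $\Psi(\varepsilon)\asymp\varepsilon^{-1}\int_0^1(r+\varepsilon)^{2-p}dr$, which gives the stated rates.

*Part (c).* Let $k(x,y)=w(\|x-y\|_p)$, and let $R$ be the maximal risk of $U_n(k)$. We may assume $R\le1$. By (A.3), $\|Q-k\|_*\lesssim R$. At the uniform density, $\operatorname{Var}U_n(k)\ge\binom n2^{-1}\operatorname{Var}k(X_1,X_2)$. Hence $\|k\|_2\lesssim1+nR$.

Let $F$ be a bump function as above, adapted to a rectangle at $(t,0)$ that contains an arc of length $\varepsilon$. Its half-sides may be taken of order $\varepsilon$ along the tangent and $\varepsilon^p$ along the normal. For small $\varepsilon$, the norm differs from $t$ by $O(\varepsilon^p)$ on the support of $F$, and its derivative in the first coordinate is at least $1/2$ there. The distance density for uniform observations is bounded below near $t$. Therefore

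$$\Big|\iint kC_F\Big|\lesssim\varepsilon\int_{|y-t|\lesssim\varepsilon^p}|w(y)|\,dy\lesssim\varepsilon^{1+p/2}\|k\|_2.$$

Inequality (B.2) gives $\varepsilon\lesssim R+\varepsilon^{1+p/2}(1+nR)$. With $\varepsilon=n^{-2/(p+2)}$, this reads $n^{-2/(p+2)}\lesssim R+1/n$, which proves (c). ■
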